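\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{example}[theo]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\tX}{\tilde X}
\numberwithin{equation}{section}

\title{Exact statistical parity for a stream of new individuals\\ using optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Moving two protected groups to their Wasserstein barycenter makes every classifier fair, provided that their distributions are known. Can this guarantee be given to new individuals when the distributions are unknown? We show that it can, for independent and identically distributed arrivals whose binary protected attribute is seen by the data holder. Each individual is repaired on arrival. All past records except $m$ per group are disclosed, with their labels but without time stamps. Conditionally on everything that has been published, every classifier satisfies Statistical Parity exactly, at every time and for all distributions. On the unit cube in dimension $d\ge5$, the mean squared displacement at time $t$ exceeds that of the population barycenter by $O(\min(m,t)^{-2/d})$. On average over time, no exact repair that withholds at most $m$ records per group improves this order at any pair of distributions of which one has a bounded density. After a warm-up period, the optimal worst-case excess on the cube is of order $m^{-\min(1,2/d)}$ in every dimension, up to logarithms when $d=2$. If no record is withheld, exact parity forces the output to be independent of the individual.

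\medskip
\noindent{\bf Keywords:} Fairness in Machine Learning, Data repair, Wasserstein barycenter, Exchangeability.

\section{Introduction}

The holder of a data set often has no control over the decision rules that others will build from it. Data repair addresses this situation by changing the covariates until the protected variable can no longer be predicted. Feldman et al.\ \cite{FFMSV} and Johndrow and Lum \cite{JL} do so through quantile transformations. Del Barrio, Gamboa, Gordaliza and Loubes \cite{BGGL} transport the two conditional distributions in $\R^d$ to their Wasserstein barycenter. Their discrete procedure (B) makes the two repaired samples identical, so that all classifiers are fair on these samples.

Decisions, however, concern people who arrive later. Two kinds of guarantee are available for them. The first is approximate. The empirical transport can be extended by interpolation or discretization \cite{DGL,DGLF,LQS}, transport kernels can be estimated with rates in Wasserstein distance \cite{NG}, and noisy or finitely valued representations admit finite sample certificates \cite{GR,FARE}. The second is exact, but holds on average over the sample used to fit the transformation. It was obtained for real valued predictions by Chzhen and Schreuder \cite{CS}. A guarantee of this kind does not cover a classifier chosen after looking at that sample, or at earlier outputs of the repair.

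We show that the population guarantee of \cite{BGGL} can be given, with no error, to an unlimited stream of independent and identically distributed individuals. The holder keeps a \emph{reserve} of undisclosed records and renews it with the arrivals themselves. The results are as follows.
\begin{itemize}
\item Given all published information, the next repaired record has exactly the distribution of the repaired training set, in either group (Theorem~\ref{th:exact}). The classifier is arbitrary and may be retrained at each step on the disclosed records.
\item With a growing reserve and finite second moments, the distortion converges to the population optimum, for total and for partial repair. We give rates on the unit cube (Theorem~\ref{th:upper}).
\item If one group has a bounded density, every exact repair that withholds at most $m$ records per group has an average excess distortion of order at least $m^{-2/d}$ (Theorem~\ref{th:lower}). On the cube, our basic procedure attains this order for $d\ge5$. A weighted reserve attains the optimal worst-case order in the long run for all $d\ne2$ (Theorem~\ref{th:weighted}).
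\item On the cube, for $d\ge5$, the worst-case rate in time cannot be improved by tolerating a small constant amount of unfairness (Theorem~\ref{th:approx}).
\end{itemize}

Several ingredients are borrowed. Inserting a new point in an exchangeable sample and transporting the whole sample gives that point a prescribed law. This principle underlies multivariate ranks \cite{HBCM}, replica--surrogate matching \cite{HKM} and conformal transport \cite{Nd}, and a similar device is used in dynamic matching \cite{CKKZ}. Independence of successive outputs is the argument of Vovk \cite{Vovk}, and our renewal of the reserve is a time reversal of the kind used for queues \cite{Kelly}. The lower bounds for exact repairs start from completeness of the order statistic \cite{Halmos}. The weighted reserve draws on overdispersed dummy counts \cite{GKMP} and on the allocation of noise across scales \cite{HVZ} in differential privacy. To our knowledge, exact parity with a learned target and a bounded reserve, and the determination of its cost, are new.

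Section~\ref{s:model} defines fairness for a stream. Section~\ref{s:repair} presents the repair, and Section~\ref{s:price} studies its optimality. Computation and limitations are discussed in Section~\ref{s:comp}. The proofs are gathered in the Appendix.

\section{Fairness assessment for a stream of individuals}\label{s:model}

Let $(S_t,X_t,Y_t)$, $t\ge1$, be independent and identically distributed. Here $S_t\in\{0,1\}$ is the protected attribute, $X_t\in\R^d$ the vector of covariates and $Y_t\in\{0,1\}$ the label. The proportions $\pi_s=\p(S_t=s)\in(0,1)$ are fixed and known. The conditional law $P_s$ of the \emph{record} $\xi_t=(X_t,Y_t)$ given $S_t=s$ is unknown, and $\mu_s$ denotes its first marginal. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\pi_0$.

\begin{definition}
A \emph{sequential repair} is a measurable, possibly randomized, rule that acts as follows at time $t$.
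\begin{enumerate}
\item It observes $(S_t,X_t)$ and, using also all earlier data, releases $\tX_t\in\R^d$.
\item It observes $Y_t$ and discloses a possibly empty multiset $O_t$ of records that it has observed and not yet disclosed. Their groups are disclosed, but their arrival times are not.
\end{enumerate}
The \emph{public history} is $H_t=(S_i,\tX_i,O_i)_{i\le t}$. The undisclosed records of group $s$ form its \emph{reserve} $U_{s,t}$. The repair has \emph{capacity} $m\in\{0,1,\dots,\infty\}$ if each reserve contains at most $m$ records at the end of every step.
\end{definition}

The disclosed records are the training set of whoever builds the classifiers. A small capacity means that this user knows nearly all the raw data.

\begin{definition}
A sequential repair is \emph{exact} if, for all $P_0,P_1$ and all $t$,
\begin{equation}\label{eq:exact}
\LL(\tX_t\mid H_{t-1},S_t=0)=\LL(\tX_t\mid H_{t-1},S_t=1)\quad\text{a.s.}
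\end{equation}
\end{definition}

Let $g$ be any binary classifier chosen from $H_{t-1}$. Under \eqref{eq:exact}, its conditional probability of accepting $\tX_t$ is the same in both groups. In the terminology of \cite{FFMSV,BGGL}, its Balanced Error Rate is $1/2$, and its Disparate Impact is $1$ whenever it is defined.

Consider a transformation that is fitted on a training sample and is required to be exactly fair conditionally on that sample. It defines an exact repair of capacity zero, and the following result shows that it is useless.

\begin{prop}\label{pr:zero}
For an exact repair of capacity $0$, $\tX_t$ is independent of $(S_t,X_t,Y_t)$.
\end{prop}

\section{Removing disparate impact using a reserve of records}\label{s:repair}

\subsection{Wasserstein barycenters and the population benchmark}

Write $W_2$ for the quadratic Wasserstein distance and $d_{TV}(\alpha,\beta)=\sup_A|\alpha(A)-\beta(A)|$. As in \cite{BGGL}, the loss of information is measured by the \emph{distortion} $\E\|X_t-\tX_t\|^2$. It controls the classification risk: if the two groups share a $K$-Lipschitz regression function, applying the Bayes rule to $\tX_t$ instead of $X_t$ adds at most $2K\,\E\|X_t-\tX_t\|$ to the error. Whenever distortion is discussed, $\mu_0$ and $\mu_1$ are assumed to have finite second moments.

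For known distributions, the least distortion at unfairness level $\varepsilon\in[0,1)$ is
\begin{equation}\label{eq:D}
D(\varepsilon)=\inf\Big\{\sum_s\pi_sW_2^2(\mu_s,\nu_s):\ d_{TV}(\nu_0,\nu_1)\le\varepsilon\Big\}.
\end{equation}
This is a partial transport problem \cite{Fig}:
\begin{equation}\label{eq:partial}
D(\varepsilon)=\pi_0\pi_1\inf_\gamma\int\|x-y\|^2\,d\gamma(x,y),
\end{equation}
where $\gamma$ has mass $1-\varepsilon$ and marginals dominated by $\mu_0$ and $\mu_1$. Indeed, given $\gamma$, move each matched pair to $\pi_0x+\pi_1y$ and leave the remaining mass in place. Conversely, glue optimal couplings of $(\mu_s,\nu_s)$ to a maximal coupling of $(\nu_0,\nu_1)$. On the event that the two outputs coincide, use
\begin{equation}\label{eq:var}
\pi_0\|x-z\|^2+\pi_1\|y-z\|^2=\|\pi_0x+\pi_1y-z\|^2+\pi_0\pi_1\|x-y\|^2 .
\end{equation}
In particular, $D(0)=\pi_0\pi_1W_2^2(\mu_0,\mu_1)$ is the cost of the barycenter. We set
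\[
e_t=\E\|X_t-\tX_t\|^2-D(0),\qquad \bar e_N=\frac1N\sum_{t\le N}e_t .
\]
For an exact repair, $\tX_t$ is independent of $S_t$, and therefore $e_t\ge0$.

\subsection{The exchange step}

For a list $B$, let $B_{-i}$ be the list without its $i$-th entry. Let $P$ be a probability on a Polish space $E$, and let $w:E^k\to[0,1]$ be measurable with $\int w\,dP^{\otimes k}>0$. Denote by $P^w$ the probability proportional to $w\,dP^{\otimes k}$. For $B\in E^{k+1}$, put
\[
a_i(B)=\frac{w(B_{-i})}{\sum_jw(B_{-j})},
\]
with uniform weights if the denominator vanishes. These weights do not involve $P$.

\begin{lem}\label{lem:step}
Let $U\sim P^w$ and $\xi\sim P$ be independent. Form $B$ by inserting $\xi$ in $U$ at an independent uniform position $I$. Let $\nu$ be finitely supported, and let $\gamma_B$ be a coupling of $a(B)$ and $\nu$, measurable in $B$. Given $(B,I)$, draw independently $Z\sim\gamma_B(\cdot\mid I)$ and $J\sim a(B)$. Then $Z$ has law $\nu$, $Z$ is independent of $(B,J)$, and
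\[
(B_{-J},B_J)\sim P^w\otimes P .
\]
\end{lem}

The first conclusion repairs one individual. The other two allow the reserve to be used again, since the output and the disclosed record $B_J$ say nothing about what remains.

For now, take $w=1$. Fix a capacity $m\ge1$ and finitely supported targets $\nu_{0,t},\nu_{1,t}$ that are functions of $H_{t-1}$. The reserves start empty. If individual $t$ is the $n$-th arrival from group $s$, the \emph{Reserve Repair} performs three operations.
\begin{enumerate}
\item Insert the newcomer at a uniform position in the reserve of group $s$, obtaining a list $B$.
\item Compute an optimal quadratic coupling between the covariates of $B$, with uniform weights, and $\nu_{s,t}$. Ties are broken by a fixed rule. Draw $\tX_t$ from the newcomer's row.
\item If $B$ has more than $\min(m,\lfloor n/2\rfloor)$ entries, disclose one of them, chosen uniformly. Keep the others as the new reserve.
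\end{enumerate}

\begin{theo}\label{th:exact}
Let $P_0,P_1$ be arbitrary, and condition on the whole sequence $(S_i)$. Given $H_{t-1}$, the output $\tX_t$, the record disclosed at time $t$, if any, and the entries of $U_{0,t}$ and $U_{1,t}$ are mutually independent. The output has law $\nu_{S_t,t}$, and each of these records has the law $P_s$ of its group. Consequently,
\[
\LL(\tX_t\mid H_{t-1},S_t=s)=\nu_{s,t},
\]
and the Reserve Repair is exact if $\nu_{0,t}=\nu_{1,t}$ for all $t$.
\end{theo}

The targets may be the output of any repair of the disclosed sample, including the Geometric and Random Repairs studied in \cite{BGGL}. The Disparate Impact of a classifier on that repaired sample is then \emph{equal} to its Disparate Impact on the next individual, even if the classifier was fitted on the same sample. With a fixed common target $\nu$, the sequence $(\tX_t)$ is an independent sample from $\nu$ and is independent of $(S_t)$.

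\subsection{Total and partial repair}

At level $\varepsilon$, we choose the targets by solving \eqref{eq:D}, through \eqref{eq:partial}, for the empirical distributions of the covariates disclosed before time $t$. Both targets are $\delta_0$ until each group has a disclosed record. For $\varepsilon=0$, the common target is the empirical barycenter given by procedure (B) of \cite{BGGL}. Put
\[
r_d(n)=\begin{cases}n^{-1/2},&d\le3,\\ n^{-1/2}\log(en),&d=4,\\ n^{-2/d},&d\ge5.\end{cases}
\]

\begin{theo}\label{th:upper}
For the Reserve Repair at level $\varepsilon$, the two conditional laws in \eqref{eq:exact} are almost surely within total variation distance $\varepsilon$. Moreover:
\begin{enumerate}
\item[(i)] If $m=\infty$ and $\mu_0,\mu_1$ have finite second moments, then $\E\|X_t-\tX_t\|^2\to D(\varepsilon)$.
\item[(ii)] If $\mu_0,\mu_1$ are supported in $[0,1]^d$, then for all $t\ge1$ and $1\le m\le\infty$,
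\[
\E\|X_t-\tX_t\|^2\le D(\varepsilon)+C\,r_d(\min(m,t)).
\]
\end{enumerate}
\end{theo}

\subsection{Labels attached to the repaired records}

A user may learn $Y_t$ just after acting on $\tX_t$. This gives information about the reserve, and exactness can fail. The damage is nevertheless small, because the barycenter repair is nearly invertible within each group.

Run the Reserve Repair at level $0$, storing and disclosing covariates only. Let $H_t^+$ consist of this history and $Y_1,\dots,Y_t$. Define $\eta_s(x)=\p(Y_t=1\mid X_t=x,S_t=s)$ and
\[
\tau_t=d_{TV}\big(\LL(\tX_t\mid H^+_{t-1},S_t=0),\ \LL(\tX_t\mid H^+_{t-1},S_t=1)\big).
\]

\begin{theo}\label{th:labels}
Assume finite second moments. If $m=\infty$, then $N^{-1}\sum_{t\le N}\E\tau_t^2\to0$ for all measurable $\eta_0,\eta_1$. For any $m\ge1$, if both $\eta_s$ are $K$-Lipschitz on $\R^d$ with values in $[a,1-a]$, where $a>0$, then
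\[
\frac1N\sum_{t\le N}\E\tau_t^2\le\frac{K^2}{a(1-a)\pi_0^2\pi_1^2}\,\bar e_N .
\]
\end{theo}

\section{The price of exact repair}\label{s:price}

\subsection{Lower bounds}

The next theorem applies to every exact repair. Such a repair need not use transport or a public target, and it may choose adaptively which records to withhold.

\begin{theo}\label{th:lower}
Consider an exact repair of capacity $1\le m\le\infty$.
\begin{enumerate}
\item[(i)] If $\mu_0,\mu_1$ have finite second moments and one of them has a density bounded by $L$, then for every $N$,
\[
\bar e_N\ge c\,\big(L\min(m,N)\big)^{-2/d}.
\]
\item[(ii)] If $\mu_0=\mu_1$ is uniform on $\{0,(1,0,\dots,0)\}$, then $e_t\ge c\,(m^{-1}+t^{-1/2})$ for every $t$.
\end{enumerate}
\end{theo}

Thus, for $d\ge5$, the average excess of the Reserve Repair has the optimal order in both $m$ and $N$ at \emph{each} pair on the cube covered by (i). For $d\le3$ and $m=\infty$, part (ii) shows that its worst-case order is optimal too.

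The mechanism behind (i) is a shortage of records. Suppose that $\mu_0$ has the bounded density. An accurate output for group $0$ locates the newcomer's covariates. We show that exactness then forces an output for group $1$ to locate some undisclosed record of group $0$. Every arrival therefore uses up such a record, while only a proportion $\pi_0$ of the arrivals supplies one.

\subsection{Weighted reserves}

With $w=1$, the reserve is an ordinary sample. Its fluctuations cost order $m^{-1/2}$ for the two-point law of Theorem~\ref{th:lower}(ii). A different weight does better. If the composition of the reserve is made very variable, one additional point is harder to detect, and the weights $a_i(B)$ stay closer to the target. Put
\[
\rho_d(m)=\begin{cases}m^{-1},&d=1,\\ m^{-1}\log^2(em),&d=2,\\ m^{-2/d},&d\ge3.\end{cases}
\]

\begin{theo}\label{th:weighted}
For every integer $m\ge2$, there are an exact repair of capacity $m$ and a time $t_0=t_0(m,d,\pi_0)$ such that
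\[
e_t\le C\rho_d(m)\qquad\text{for all $t\ge t_0$ and all $\mu_0,\mu_1$ on $[0,1]^d$.}
\]
Hence, for $d\neq2$, the infimum over exact repairs of capacity $m$ of the worst-case value of $\limsup_N\bar e_N$ on the cube is of order $m^{-\min(1,2/d)}$. For $d=2$, it lies between $c/m$ and $C\log^2(em)/m$.
\end{theo}

The weight is supplied by the following lemma.

\begin{lem}\label{lem:decoy}
Let $\nu$ be finitely supported in $[0,1]^d$ and let $m\ge2$. There is a law $\Lambda$ on $(\operatorname{supp}\nu)^m$ with the following property. If $V\sim\nu$ is inserted at a uniform position in an independent list of law $\Lambda$, the resulting list $B$ satisfies
\[
\E\,W_2^2\big(\LL(V\mid B),\nu\big)\le C\rho_d(m).
\]
\end{lem}

\subsection{Approximate parity}

The slow rate in high dimension is not caused by exactness. It persists when we ask only for approximate parity, on average over all past data.

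\begin{theo}\label{th:approx}
For every sequential repair and every $t$, there are $\mu_0,\mu_1$ on $[0,1]^d$, with constant labels, such that
\[
d_{TV}\big(\LL(\tX_t\mid S_t=0),\LL(\tX_t\mid S_t=1)\big)\ge c
\qquad\text{or}\qquad e_t\ge c\,t^{-2/d}.
\]
\end{theo}

\section{Computational aspects and limitations}\label{s:comp}

An extreme solution of the empirical problem \eqref{eq:partial} gives targets with $O(t)$ atoms. One step of the Reserve Repair solves this linear program and a transportation problem with at most $\min(m,t)+1$ sources. It runs in time polynomial in $t$ and $d$. The repair of Theorem~\ref{th:weighted} is initialized by rejection sampling, and we do not claim a polynomial bound on $t_0$.

\begin{example}
Let $X_t\in\{0,1\}$, let $m=1$, and take the uniform law as target. Once the reserve is filled, the newcomer's bit is released unchanged if it differs from the stored bit of the same group. Otherwise a fair coin is released. One of the two bits, chosen at random, is then disclosed. The outputs are independent fair coins, whatever the success probabilities of the two groups. This is von Neumann's treatment of a biased coin, with one toss recycled.
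\end{example}

The guarantee \eqref{eq:exact} is conditional on the public history. It does not hold for an observer who also knows the reserve, as Proposition~\ref{pr:zero} indicates. It requires a stable population and access to $S_t$ at the time of repair. Finally, the output is randomized and depends on other individuals' records, so no individual fairness property is asserted.

\section{Appendix}

\subsection{The Reserve Repair}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The density of $(B,I)$ at $(b,i)$, with respect to $P^{\otimes(k+1)}$ and counting measure, is proportional to $w(b_{-i})$. Hence $\LL(I\mid B)=a(B)$, and so $\LL(Z\mid B)=\nu$. Since $J$ is independent of $(I,Z)$ given $B$, we also have $\LL(Z\mid B,J)=\nu$. Finally, $(B,J)$ has the law of $(B,I)$, and $(B_{-I},B_I)=(U,\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Given $(S_i)$, the sizes of the reserves and the times of disclosure are deterministic. Suppose that, given $H_{t-1}$, the two reserves are independent samples from $P_0$ and $P_1$. This holds for $t=1$. Conditioning on $H_{t-1}$ fixes the target and leaves the newcomer independent of the reserves.

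Lemma~\ref{lem:step} with $w=1$ shows that $\tX_t$ has the target law and is independent of $(B,J)$. The entries of $B$ are independent with law $P_{S_t}$, and $J$ is independent of $B$. The other reserve is not used. This proves the statement at time $t$, and conditioning further on $(\tX_t,O_t)$ gives the induction hypothesis for the next step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The total variation bound follows from Theorem~\ref{th:exact}. By convexity, it also holds without conditioning on $H_{t-1}$, so the distortion is at least $D(\varepsilon)$.

On pairs of laws, define the metric $\mathsf d(\alpha,\beta)^2=\sum_s\pi_sW_2^2(\alpha_s,\beta_s)$. Condition on $S_1,\dots,S_{t-1}$. Let $k_s$ and $n_s$ be the numbers of withheld and disclosed records of group $s$, and suppose that $n_0,n_1\ge1$. By Theorem~\ref{th:exact}, the disclosed empirical laws $\hat\mu=(\hat\mu_0,\hat\mu_1)$ come from independent samples of sizes $n_s$. By the same theorem, the distortion equals
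\[
\E\,\mathsf d(\check\mu,\nu_t)^2,
\]
where $\nu_t=(\nu_{0,t},\nu_{1,t})$ and $\check\mu_s$ is the empirical law of an independent sample of size $k_s+1$ from $\mu_s$.

(i) The pair $\nu_t$ is a nearest feasible pair to $\hat\mu$. The triangle inequality gives
\[
\mathsf d(\check\mu,\nu_t)\le D(\varepsilon)^{1/2}+\mathsf d(\check\mu,\mu)+2\,\mathsf d(\hat\mu,\mu).
\]
For a law with finite second moment, the expected squared Wasserstein distance to its empirical measure is bounded and tends to zero. Also $k_s,n_s\to\infty$ almost surely. If some $n_s=0$, the distortion is $\E\|X_t\|^2$. Bounded convergence proves (i).

(ii) Let $\mathcal F$ be the class of functions $\|x\|^2-2u(x)$ on the cube, with $u$ convex, $\sqrt d$-Lipschitz and $u(0)=0$. Kantorovich duality gives, for all laws $\alpha,\beta,\nu$ on the cube,
\[
|W_2^2(\alpha,\nu)-W_2^2(\beta,\nu)|\le\|\alpha-\beta\|_{\mathcal F}:=\sup_{f\in\mathcal F}\Big|\int f\,d(\alpha-\beta)\Big|.
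\]
The $\delta$-entropy of $\mathcal F$ in the uniform norm is at most $C\delta^{-d/2}$ \cite{Bro}. Dudley's bound therefore gives $\E\|\alpha_n-\alpha\|_{\mathcal F}\le Cr_d(n)$ for the empirical measure $\alpha_n$ of any $\alpha$ on the cube, as in the proof of \cite[Theorem 2]{CRLVP}. By \eqref{eq:partial}, the infimum in \eqref{eq:D} may be restricted to laws on the cube. Hence
\[
\mathsf d(\check\mu,\nu_t)^2\le D(\varepsilon)+\sum_s\pi_s\big(\|\check\mu_s-\mu_s\|_{\mathcal F}+2\|\hat\mu_s-\mu_s\|_{\mathcal F}\big).
\]
Outside an event of probability at most $Ce^{-ct}$, we have $n_s\ge ct$ and $k_s+1\ge c\min(m,t)$ for both groups. On that event, the distortion is at most $d$. Taking expectations proves (ii).
\end{proof}

\subsection{Recovering the covariates within a group}

\begin{lem}\label{lem:recover}
Let $\mu_0,\mu_1$ have finite second moments. There are maps $R_0,R_1:\R^d\to\R^d$, depending only on $\mu_0,\mu_1,\pi_0$, such that every exact repair satisfies
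\[
\E\big[\|X_t-R_s(\tX_t)\|^2\mid S_t=s\big]\le 2e_t/\pi_s^2 .
\]
\end{lem}

\begin{proof}
By \cite[Theorems 2.9 and 2.12]{Vil}, an optimal coupling of $\mu_0,\mu_1$ is concentrated on the subdifferential of a proper lower semicontinuous convex function $u$, with $u\in L^1(\mu_0)$ and $u^*\in L^1(\mu_1)$. Set $G(x,y)=u(x)+u^*(y)-\langle x,y\rangle$.

Let $R_0(z)$ minimize $\pi_1u(x)+\pi_0\|x\|^2/2-\langle z,x\rangle$, and define $R_1(z)$ by $z=\pi_0R_0(z)+\pi_1R_1(z)$. Then $R_1(z)\in\partial u(R_0(z))$. Monotonicity of $\partial u$ shows that each $\pi_sR_s$ is $1$-Lipschitz. For $z=\pi_0x+\pi_1y$, write
\[
v(x,y)=\pi_0(x-R_0(z))=\pi_1(R_1(z)-y).
\]
The subgradient inequalities for $u$ and $u^*$ give the Fenchel--Young inequality with remainder \cite{Car}:
\[
G(x,y)\ge\langle x-R_0(z),R_1(z)-y\rangle=\|v(x,y)\|^2/(\pi_0\pi_1).
\]

Since $\tX_t$ is independent of $S_t$, there is a triple $(X^0,X^1,Z)$ with $\LL(X^s,Z)=\LL(X_t,\tX_t\mid S_t=s)$. Put $M=\pi_0X^0+\pi_1X^1$. By \eqref{eq:var},
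\[
e_t=\E\|Z-M\|^2+2\pi_0\pi_1\E G(X^0,X^1)\ge\E\|Z-M\|^2+2\,\E\|v(X^0,X^1)\|^2 .
\]
It remains to square the inequality $\pi_s\|X^s-R_s(Z)\|\le\|v(X^0,X^1)\|+\|Z-M\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:labels}]
Put $\zeta_t=\eta_{S_t}(X_t)$ and $\bar\zeta_t=\E[\zeta_t\mid S_t,\tX_t]$. Under $\p$, given the whole unlabeled trajectory, the labels are independent Bernoulli variables with parameters $\zeta_t$. Define $\mathbb Q$ in the same way with parameters $\bar\zeta_t$. Up to time $N$,
\[
\mathrm{KL}(\p\,\|\,\mathbb Q)=\sum_{t\le N}I_t,\qquad I_t=\E[h(\bar\zeta_t)-h(\zeta_t)],
\]
where $h$ is the binary entropy.

Under $\mathbb Q$, past labels are generated from the public history alone. Hence $\tX_t$ still follows the common target $\nu_t$, conditionally on $(H^+_{t-1},S_t)$. Let $\alpha_{s,t}$ be its conditional law under $\p$, given $H^+_{t-1}$ and $S_t=s$. Restrict both measures to $H_N^+$, and apply the chain rule, Pinsker's inequality and Cauchy--Schwarz:
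\[
\sum_{t\le N}I_t\ge\sum_{t\le N}\E\sum_s\pi_s\mathrm{KL}(\alpha_{s,t}\|\nu_t)\ge2\pi_0\pi_1\sum_{t\le N}\E\tau_t^2 .
\]
For any $K$-Lipschitz $f$, compare $\bar\zeta_t$ with the predictor $f(R_s(\tX_t))$. Lemma~\ref{lem:recover} yields
\[
\E[(\zeta_t-\bar\zeta_t)^2\mid S_t=s]^{1/2}\le\|\eta_s-f\|_{L^2(\mu_s)}+K\sqrt{2e_t}/\pi_s .
\]
If $m=\infty$, then $e_t\to0$. Lipschitz functions are dense in $L^2(\mu_s)$ and $h$ is uniformly continuous, so $I_t\to0$. For the second claim, take $f=\eta_s$ and bound the Bernoulli divergence by the $\chi^2$ divergence:
\[
I_t\le\frac{\E(\zeta_t-\bar\zeta_t)^2}{a(1-a)}\le\frac{2K^2e_t}{a(1-a)\pi_0\pi_1}.\qedhere
\]
\end{proof}

\subsection{Lower bounds for exact repairs}

Fix $t$ and write $H=H_{t-1}$. Introduce two potential arrivals $\xi^s=(X^s,Y^s)\sim P_s$, independent of each other and of the past. Let $Z^s$ be the output if $S_t=s$ and $X_t=X^s$. Then
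\begin{equation}\label{eq:phantom}
\xi^{1-s}\text{ is independent of }(H,Z^s).
\end{equation}
Let $A_s$ be the multiset formed by $\xi^s$ and all earlier records of group $s$. Let $B_s$ be the multiset formed by $\xi^s$ and $U_{s,t-1}$.

\begin{lem}\label{lem:swap}
For an exact repair, the law of $(H,A_0,A_1,B_0,B_1,Z^s)$ does not depend on $s$.
\end{lem}

\begin{proof}
Let $f_0,f_1$ be positive measurable functions, bounded away from $0$ and $\infty$. Apply exactness to the laws proportional to $f_s\,dP_s$. The normalizing factor in the likelihood ratio depends only on the sizes of $A_0$ and $A_1$, which are functions of $H$. Absorbing it in the test function, we obtain
\[
\E\Big[\big(\varphi(H,Z^0)-\varphi(H,Z^1)\big)\prod_s\prod_{a\in A_s}f_s(a)\Big]=0
\]
for all bounded measurable $\varphi$. The products form a multiplicative class that generates $\sigma(A_0,A_1)$. By the monotone class theorem, they can be replaced by any bounded measurable function of $(A_0,A_1)$. Finally, $B_s$ is obtained from $A_s$ by deleting the records disclosed in $H$.
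\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:zero}]
Here $B_s=\{\xi^s\}$. By Lemma~\ref{lem:swap}, $(\xi^s,Z^s)$ has the law of $(\xi^s,Z^{1-s})$, which is a product law by \eqref{eq:phantom}. Moreover, $Z^0$ and $Z^1$ have the same law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(i) Assume that $\mu_0$ has the bounded density. Consider a window of $n$ consecutive times, at the start of which the reserve of group $0$ surely has at most $\pi_1n/4$ records. We claim that the average of $e_t$ over the window is at least $c(Ln)^{-2/d}$.

Put $\theta=\pi_1/8$, and choose $r$ so that a ball of radius $3r$ has volume $\theta/(Ln)$. Its $\mu_0$-mass is then at most $\theta/n$. Set $M_t=R_0(\tX_t)$ and $p_t=2e_t/(\pi_0r)^2$. By Lemma~\ref{lem:recover},
\begin{equation}\label{eq:markov}
\p(\|X^0-R_0(Z^0)\|>r)\le p_t .
\end{equation}
Let $\mathcal C$ be the set of covariates of group $0$ that are in the initial reserve or arrive during the window. Call a time $t$ \emph{good} if
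\begin{enumerate}
\item[(a)] $M_t$ is within distance $r$ of $\mathcal C$, and
\item[(b)] $\|M_t-M_i\|>2r$ for all earlier times $i$ in the window.
\end{enumerate}

Given $S_t=0$, condition (a) fails with probability at most $p_t$. For $S_t=1$, use \eqref{eq:markov} and Lemma~\ref{lem:swap}: with probability at least $1-p_t$, the point $R_0(Z^1)$ is within distance $r$ of a covariate in $B_0$. By \eqref{eq:phantom}, it is within distance $r$ of $X^0$ with probability at most $\theta/n$. The other covariates of $B_0$ belong to $\mathcal C$. Thus (a) fails with probability at most $p_t+\theta$.

Condition (b) depends only on $(H_{t-1},\tX_t)$, so its probability may be computed given $S_t=0$. If it fails and $\|X_t-M_t\|\le r$, then $X_t$ lies in one of at most $n$ balls of radius $3r$ determined by the past. Thus (b) also fails with probability at most $p_t+\theta$.

Two good times cannot share a point of $\mathcal C$ in (a). Therefore
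\[
n-2\sum_tp_t-2\theta n\le\E|\mathcal C|\le\pi_0n+\pi_1n/4,
\]
which gives $n^{-1}\sum_tp_t\ge\pi_1/4$ and proves the claim.

Let $n=\lceil4m/\pi_1\rceil$. If $N\le n$, apply the claim to the window $\{1,\dots,N\}$, whose initial reserve is empty. Otherwise, cover at least half of the first $N$ times by disjoint windows of length $n$, and use $e_t\ge0$.

(ii) Here $D(0)=0$. Let $\alpha_s\in\{0,1\}$ be the first coordinate of $X^s$, and let $\beta_s$ indicate that the first coordinate of $Z^s$ exceeds $1/2$. Then
\[
\Delta:=\sum_s\E|\alpha_s-\beta_s|\le4e_t/\min_s\pi_s .
\]
If $m<\infty$, let $T\le m+1$ count the nonzero covariates in $B_0$. Independence gives $\E T(\alpha_0-\alpha_1)=1/4$, whereas Lemma~\ref{lem:swap} gives $\E T(\beta_0-\beta_1)=0$. Hence $(m+1)\Delta\ge1/4$.

Next, $\E[\alpha_s\mid A_0,A_1]$ is the proportion $\bar\alpha_s$ of nonzero covariates in $A_s$, while $\beta_0$ and $\beta_1$ have equal conditional means. Given the sample sizes, $\bar\alpha_0$ and $\bar\alpha_1$ are independent averages of at most $t$ fair bits. By the inequalities of Jensen and Khintchine,
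\[
\Delta\ge\E|\bar\alpha_0-\bar\alpha_1|\ge\E|\bar\alpha_0-1/2|\ge c\,t^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Weighted reserves}

\begin{proof}[Proof of Lemma~\ref{lem:decoy}]
Let $\mathcal Q_\ell$ be the partition of the cube into dyadic cells of side $2^{-\ell}$. Set
\[
\ell_*=\lceil d^{-1}\log_2m\rceil,\qquad\Sigma=\sum_{\ell=1}^{\ell_*}2^{\ell(d/2-1)},\qquad k_\ell=\big\lfloor m\,2^{-\ell(1+d/2)}/\Sigma\big\rfloor .
\]
For each $1\le\ell\le\ell_*$ and each $Q\in\mathcal Q_\ell$ with $\nu(Q)>0$, draw $N_Q$ uniformly from $\{0,\dots,k_\ell\}$ and then $N_Q$ points from $\nu(\cdot\mid Q)$. All draws are independent. The resulting multiset $A$ has at most $\sum_\ell2^{d\ell}k_\ell\le m$ points. Complete it to size $m$ with copies of a fixed point of $\operatorname{supp}\nu$, and order it uniformly at random. This defines $\Lambda$.

Let $A^+$ be $A$ with $V$ added. The list $B$ is a uniform ordering of the completion of $A^+$, so it is independent of $V$ given $A^+$. By convexity of $W_2^2$, it suffices to treat $\alpha=\LL(V\mid A^+)$.

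Given $V\in Q\in\mathcal Q_\ell$, the multiset $A^+$ is distributed as $A$ with $N_Q$ replaced by $N_Q+1$. Hence
\[
d_{TV}\big(\LL(A^+\mid V\in Q),\LL(A)\big)\le1/(k_\ell+1).
\]
Averaging over $Q$ gives the same bound for $d_{TV}(\LL(A^+),\LL(A))$. By Bayes' formula,
\[
\E\sum_{Q\in\mathcal Q_\ell}|\alpha(Q)-\nu(Q)|=2\sum_{Q\in\mathcal Q_\ell}\nu(Q)\,d_{TV}\big(\LL(A^+\mid V\in Q),\LL(A^+)\big)\le\frac4{k_\ell+1}.
\]
The dyadic transport bound \cite[Proposition 1]{WB} states that
\[
W_2^2(\alpha,\nu)\le d\,4^{-\ell_*}+4d\sum_{\ell=1}^{\ell_*}4^{-\ell}\sum_{Q\in\mathcal Q_\ell}|\alpha(Q)-\nu(Q)| .
\]
The expectation is thus at most $d\,m^{-2/d}+16d\,\Sigma^2/m\le C\rho_d(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weighted}]
\emph{Construction.} Put $\delta=m^{-2}$ and fix a finite $\delta$-net $\Gamma$ of the cube. Given $X$, let $X'$ be its nearest point in $\Gamma$ with probability $1-\delta$, and a uniform point of $\Gamma$ otherwise. Denote by $p_s$ the law of $X'$ in group $s$.

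During a pilot period of fixed length, release $0$ and disclose every record. Let $\hat p_s$ be the image of the pilot empirical law under the kernel $X\mapsto X'$, or the uniform law if group $s$ is absent. Both $p_s$ and $\hat p_s$ are at least $\delta/|\Gamma|$ at every point. We can therefore choose the length of the pilot, independently of $\mu_0,\mu_1$, so that with probability at least $1-\delta$,
\begin{equation}\label{eq:pilot}
|p_s/\hat p_s-1|\le\delta\quad\text{on }\Gamma,\qquad s=0,1 .
\end{equation}

Take an optimal coupling $(X'_0,X'_1)$ of $\hat p_0,\hat p_1$. Let $V=\pi_0X_0'+\pi_1X_1'$, let $\nu=\LL(V)$, and let $K_s=\LL(V\mid X_s')$. Each later record of group $s$ receives private marks $X'$ and $V\sim K_s(X',\cdot)$. Denote by $\bar P_s$ the law of a marked record. With $\Lambda$ given by Lemma~\ref{lem:decoy}, let $w$ be $d\Lambda/d\nu^{\otimes m}$, rescaled to have maximum $1$ and evaluated on the $V$-marks.

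To initialize a reserve, collect $m$ arrivals of its group and accept the list with probability $w$. If it is rejected, disclose its records and start again. After acceptance, disclose further arrivals of this group until the other reserve is ready. Release $0$ throughout this period. Once both reserves are ready, apply Lemma~\ref{lem:step} at each arrival, with $\gamma_B$ optimal for the cost $\|V_i-z\|^2$ and depending only on the $V$-marks. Release $Z$, disclose the record in $B_J$, and keep $B_{-J}$.

\emph{Exactness.} Whether initialization has ended can be read from the public history. At its end, given that history, the reserves are independent with laws $\bar P_s^w$. Lemma~\ref{lem:step} preserves this property and gives the output the conditional law $\nu$ in both groups. This holds for all $P_0,P_1$, whether or not \eqref{eq:pilot} is satisfied.

\emph{Distortion.} The pair $(\hat p_0,\hat p_1)$ takes finitely many values, and the law of a $V$-mark dominates $(\delta/|\Gamma|)\nu$. The acceptance probabilities are thus bounded below uniformly in $\mu_0,\mu_1$. Choose $t_0$ so that initialization ends before $t_0$ with probability at least $1-\delta$.

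Consider a step after initialization, and suppose first that $p_s=\hat p_s$. Then $(V,Z)$ has the same law in both groups, and $Z$ is independent of $X'$ given $V$ and the group. Since $\sum_s\pi_s\E[X_s'\mid V]=V$, the cross term vanishes and
\[
\E\|X'-Z\|^2=\pi_0\pi_1W_2^2(\hat p_0,\hat p_1)+\E\|V-Z\|^2 .
\]
The last term is at most $C\rho_d(m)$, by Lemma~\ref{lem:decoy}.

Under \eqref{eq:pilot}, the actual joint law of the marks of the reserve and the newcomer has density at most
\[
(1+\delta)^{m+1}(1-\delta)^{-m}\le1+Cm\delta
\]
with respect to the law just considered. Replacing $X'$ by $X$, and $\hat p_s$ by $\mu_s$, changes the costs by at most $C\delta$. Indeed, the quadratic cost is Lipschitz on the cube, and both $\E\|X-X'\|$ and $W_1(\hat p_s,\mu_s)$ are at most $C\delta$. The two exceptional events contribute at most $2d\delta$. Thus $e_t\le C\rho_d(m)+Cm\delta\le C\rho_d(m)$. The lower bounds in the statement follow from Theorem~\ref{th:lower}.
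\end{proof}

\subsection{The lower bound for approximate parity}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Let $\ell$ be the smallest even integer with $M=\ell^d\ge t$, and put $h=1/\ell\ge t^{-1/d}/3$. Divide the cube into $M$ cells of side $h$. Split the set $\Gamma$ of their centers into pairs $(p_j,q_j)$, $j\le M/2$, with $\|p_j-q_j\|=h$. Let $\mu_1$ be uniform on $\Gamma$. For $\theta\in\{-1,1\}^{M/2}$ and a constant $0<\sigma\le1/2$ to be chosen, put
\[
\mu_0^\theta(p_j)=\frac{1+\sigma\theta_j}M,\qquad\mu_0^\theta(q_j)=\frac{1-\sigma\theta_j}M .
\]
Then $D(0)\le\sigma h^2$. Suppose that $e_t\le\sigma h^2$ for every $\theta$. We show that the total variation distance is at least $\sigma/8$ for some $\theta$. Below, $\theta$ is uniform and $C$ does not depend on $\sigma$.

Given the raw data $\mathcal D$ from before time $t$, the release at time $t$ is described by two kernels $K_0,K_1$ that do not depend on $\theta$. Let $\kappa=\sum_{x\in\Gamma}\delta_x\otimes(K_0+K_1)(x,\cdot)$. Let $V_j$ be the open ball of radius $h/2$ around $p_j$, and let $E_j$ be the set of pairs $(x,z)\in\Gamma\times\R^d$ with exactly one of $x,z$ in $V_j$. Define
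\[
a_j=\kappa(E_j),\qquad b_j=h^{-2}\int_{E_j}\|x-z\|^2\,d\kappa .
\]
Each pair lies in at most two sets $E_j$, and the distortion is at most $2\sigma h^2$. Hence $\sum_j\E b_j\le C\sigma M$.

On $E_j$ we have $2\|x-z\|\ge\max(h,\|x-p_j\|)$. It follows that $a_j\le4b_j$, and that $a_j\le2(3R)^d+4b_j/R^2$ for all $R\ge1$. Use the first bound if $b_j\le1$, and the second with $R=b_j^{1/(d+2)}$ otherwise. With $\beta=1+2/d$, we get $a_j^\beta\le Cb_j$, and so
\begin{equation}\label{eq:flux}
\frac2M\sum_j\E a_j^\beta\le C\sigma .
\end{equation}

Write $M(\mu_0^\theta K_0-\mu_1K_1)(V_j)=\sigma\theta_j+F_j(\theta,\mathcal D)$, and let $\theta^j$ be $\theta$ with its $j$-th sign reversed. Only the mass in $E_j$ contributes to $F_j$. Therefore
\[
|F_j|\le2a_j,\qquad|F_j(\theta,\mathcal D)-F_j(\theta^j,\mathcal D)|\le2\sigma a_j .
\]
Let $N_j$ count the records of group $0$ in $\mathcal D$ that fall on $\{p_j,q_j\}$. It is binomial with mean at most $2$, so its exponential moments are bounded. The likelihood ratio $L_j$ of $\mathcal D$ under $\theta^j$ with respect to $\theta$ satisfies
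\[
|L_j-1|\le e^{3\sigma N_j}-1\le\sigma(e^{3N_j}-1).
\]
Reversing the $j$-th sign gives $\E[\theta_jF_j(\theta,\mathcal D)]=-\E[\theta_jL_jF_j(\theta^j,\mathcal D)]$. Averaging these two expressions and applying H\"older's inequality, we obtain
\[
|\E[\theta_jF_j(\theta,\mathcal D)]|\le\sigma\,\E[a_je^{3N_j}]\le C\sigma(\E a_j^\beta)^{1/\beta}.
\]
By \eqref{eq:flux}, the average over $j$ is at most $C\sigma^{1+1/\beta}$, which is at most $\sigma/2$ for small $\sigma$. Consequently,
\[
\E\sum_j\theta_j(\mu_0^\theta K_0-\mu_1K_1)(V_j)\ge\sigma/4 .
\]
Fix a value of $\theta$ for which the expectation over $\mathcal D$ is at least $\sigma/4$. The balls $V_j$ are disjoint, so the two laws $\LL(\tX_t\mid S_t=s)$ are at total variation distance at least $\sigma/8$.
\end{proof}

\end{document}
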